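# Matrix Sum-of-Squares Relaxations for Robust Semi-Definite Programs with Large Gaussian Data: Exactness at a Fixed Order and Its Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the relaxations of Scherer and Hol for robust semi-definite programs whose $p\times p$ constraint is a scalar polynomial times the identity, minus a polynomial combination of independent Gaussian symmetric matrices. As $p\to\infty$, such a program approaches a robust second-order cone program, which we assume to be strictly feasible and uniquely solvable. If this limit has quadratic growth and finitely many worst-case parameters, all nondegenerate, then a relaxation whose order does not depend on $p$ is exact with probability tending to one. If instead the worst-case parameters generate a set of noise directions of dimension at least eleven, then almost surely every fixed order leaves a gap. For the largest eigenvalue of a Gaussian linear pencil over the unit ball of $\mathbb R^m$, the limiting gap at order $d$ lies between two absolute multiples of $(m/d)^4$, provided that $m\ge12$ and $d/m$ exceeds an absolute constant.

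## 1. Introduction

Questions of robust stability and performance lead to linear matrix inequalities (LMIs) that must hold for all values of an uncertain parameter [2]. Scherer and Hol [19] studied the program

$$\text{infimize } c^Ty\quad\text{subject to}\quad F(x,y)\succ0\ \text{ for all } x\in\mathcal G=\{x\in\mathbb R^m: G(x)\preceq0\},\tag{1}$$

with optimal value $v_{\rm opt}$. Here $F$ and $G$ are symmetric matrices of dimensions $p$ and $q$, both are polynomial in $x$, and $F$ is affine in $y$. They constructed sum-of-squares (SOS) relaxations whose values $u_d$ decrease to $v_{\rm opt}$ as the order $d$ grows.

Two features make these relaxations attractive. At a fixed order, the number of variables is only quadratic in $p$. Moreover, low orders are often observed to be exact. Both features can be enjoyed together only if the order needed for exactness does not grow with $p$. This cannot hold for arbitrary data, since exactness may fail at all orders even for $p=1$. We ask whether it holds for random data of the form

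$$F(x,y)=f(x,y)I_p-\sum_{k=1}^N\varphi_k(x,y)A_k.\tag{2}$$

The scalar polynomials $f,\varphi_k$ are affine in $y$, and the $A_k$ are independent matrices from the Gaussian orthogonal ensemble (GOE). Everything else is fixed while $p\to\infty$.

The answer depends on the worst-case parameters of a deterministic limit program. If they are finitely many and second-order conditions hold, then $u_d=v_{\rm opt}$ with probability tending to one, for a fixed $d$ (Theorem 1). For linear pencils this covers every ellipsoid centered at the origin with a unique longest axis. If the worst-case parameters generate at least eleven dimensions of noise directions, no fixed order is even asymptotically exact (Theorem 2). The Euclidean ball with $m\ge12$ is an example, and there we find the gap up to absolute constants once $d/m$ is large enough (Theorem 3).

For scalar $F$, finite convergence under second-order conditions is due to Nie [16] and, with matrix constraints, to Huang and Nie [11]. Their proofs rest on the local-global principles of Scheiderer [18] and Marshall [13]; see [22] for quantitative work. These results do not yield Theorem 1. Scalarizing (2) introduces $p$ further variables, and the resulting Hessians degenerate because the relevant eigenvalue gap is of order $p^{-2/3}$. Huang's degree bounds [10] do not involve $p$, but they require a positivity margin.

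For matrix forms of fixed even degree on the sphere, Fang and Fawzi [8] proved the worst-case error bound $O((m/d)^2)$. For regular scalar problems, the sharp worst-case rate $d^{-4}$ was recently announced in [3]. Random matrix limits have been used before to study positive maps [5], extendibility tests [12] and values of semi-definite programs [14]. We are not aware of earlier results on the hierarchy of [19] with large random data.

Section 2 states the results. Section 3 shows how to glue local certificates with a degree bound independent of $p$. Section 4 supplies the spectral estimates, and Section 5 proves Theorem 1. Theorems 2 and 3 are proved in Sections 6 and 7.

## 2. Relaxations of programs with random data

### 2.1. The relaxations

Let $\mathcal Q_d$ be the cone of finite sums of matrices $T^TT$ and $-T^TGT$, where the $T$ are polynomial matrices of degree at most $d$. We use this notation in every matrix dimension. If all monomials of degree at most $d$ are used, the relaxation of [19] has the value

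$$u_d=\inf\{c^Ty:\ F(\cdot,y)-\epsilon I\in\mathcal Q_d\text{ for some }\epsilon>0\}\ \ge\ v_{\rm opt}.$$

We always assume that $\mathcal G\neq\emptyset$ and that the constraint qualification of [19] holds: $R-|x|^2\in\mathcal Q_d$ for some $R$ and $d$.

### 2.2. The limit program

The entries $(A_k)_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/p$. Write $A(z)=\sum z_kA_k$, and denote eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. Almost surely, $\lambda_1(A(\omega))\to2$ uniformly over unit vectors $\omega$ (see Section 2.4). Hence $\lambda_{\min}(F(x,y))$ converges locally uniformly to

$$e(x,y)=f(x,y)-2|\varphi(x,y)|,$$

which is concave in $y$. The limit program is

$$\text{minimize } c^Ty\quad\text{subject to}\quad e(x,y)\ge0\ \text{ for all }x\in\mathcal G.\tag{3}$$

**Standing assumption.** There is some $\bar y$ with $e(\cdot,\bar y)>0$ on $\mathcal G$, and (3) has a unique optimizer $y^*$.

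Given $\epsilon>0$, there is $\zeta>0$ such that no $y$ with $|y-y^*|=\epsilon$ satisfies both $c^Ty\le c^Ty^*+\zeta$ and $e(\cdot,y)\ge-\zeta$ on $\mathcal G$. There are also strictly feasible points arbitrarily close to $y^*$. By convexity, the following statements therefore hold almost surely. We have $v_{\rm opt}\to c^Ty^*$. For large $p$, the non-strict version of (1) has an optimizer $y_p$, and $c^Ty_p=v_{\rm opt}$. Every sequence of feasible points whose costs tend to $c^Ty^*$ converges to $y^*$.

The worst-case parameters and their noise directions form the semi-algebraic sets

$$\mathcal X=\{x\in\mathcal G:e(x,y^*)=0\},\qquad \mathcal D=\Big\{\frac{\varphi(x,y^*)}{|\varphi(x,y^*)|}:\ x\in\mathcal X,\ \varphi(x,y^*)\ne0\Big\}.$$

Let $G$ be block diagonal for a fixed, possibly trivial, partition. For $x^*\in\mathcal X$, let $\Pi$ be the orthogonal projection onto $\ker G(x^*)$, and let $G'[h]$ be the derivative at $x^*$ in direction $h$. Let $\mathcal L$ be the space of symmetric block diagonal matrices $\Lambda=\Pi\Lambda\Pi$. We call $x^*$ *nondegenerate* if $\varphi(x^*,y^*)\neq0$ and the following conditions hold, with $e=e(\cdot,y^*)$.

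1. The map $h\mapsto\Pi G'[h]\Pi$ is onto $\mathcal L$.
2. Some $\Lambda\in\mathcal L$ is positive definite on $\ker G(x^*)$ and satisfies $\nabla(e+\langle\Lambda,G\rangle)(x^*)=0$.
3. For every $h\ne0$ with $\Pi G'[h]\Pi=0$,
$$h^T\nabla^2(e+\langle\Lambda,G\rangle)(x^*)h-2\langle\Lambda,G'[h]G(x^*)^+G'[h]\rangle>0.$$

Here $^+$ denotes the pseudo-inverse. These are the usual conditions of nonlinear semi-definite programming [21]. For scalar blocks they are linear independence of the active gradients, strict complementarity and second-order sufficiency.

### 2.3. The main results

**Theorem 1.** *Under the assumptions of Sections 2.1 and 2.2, suppose that $\mathcal X$ is finite and that its points are nondegenerate. Suppose also that, for some $\alpha_0>0$, all feasible points $y$ of (3) near $y^*$ satisfy $c^T(y-y^*)\ge\alpha_0|y-y^*|^2$. Then there is an order $d$, independent of $p$, such that*

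$$\lim_{p\to\infty}\mathbb P(u_d=v_{\rm opt})=1.$$

The exact relaxation has LMI blocks of dimension $O(p)$ and $O(p^2)$ variables.

**Theorem 2.** *Under the assumptions of Sections 2.1 and 2.2, suppose that $\dim\mathcal D\ge11$. Then almost surely $\liminf_{p\to\infty}(u_d-v_{\rm opt})>0$ for every $d$.*

**Theorem 3.** *Let $c=1$, $F(x,y)=yI-\sum_{i=1}^mx_iA_i$ and $G(x)=|x|^2-1$. There are absolute constants $c_1,C_1>0$ such that, almost surely,*

$$\limsup_{p\to\infty}\,(u_d-v_{\rm opt})\le C_1(m/d)^4\quad\text{if } d\ge C_1m,$$

$$\liminf_{p\to\infty}\,(u_d-v_{\rm opt})\ge c_1(m/d)^4\quad\text{if } d\ge m\ge12.$$

*Remark 1.* Take $c$ and $F$ as in Theorem 3, but vary $\mathcal G$. Then $\mathcal X$ consists of the points of $\mathcal G$ farthest from the origin, and the growth condition is trivial. Theorem 1 applies to every ellipsoid $\sum x_i^2/r_i^2\le1$ with $r_1>r_2\ge\dots\ge r_m$, because at $\pm r_1e_1$ the form in condition 3 is $2\sum_{i\ge2}(r_1/r_i^2-1/r_1)h_i^2$. It also applies to every simple polytope described by its facet inequalities, because $|x|$ has negative derivative along each edge leaving a farthest vertex. For the ball with $m\ge12$, in contrast, a small limiting gap $\epsilon$ requires, and is achieved by, an order proportional to $m\epsilon^{-1/4}$.

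### 2.4. Tools from random matrix theory

We abbreviate "with probability tending to one" by *w.h.p.* Constants $c,C>0$ may change from line to line and never depend on $p$; the cost vector occurs only as $c^T$.

Let $\mathcal F=\bigoplus_{j\ge0}(\mathbb C^N)^{\otimes j}$ be the full Fock space with vacuum $\Omega$. Its creation operators satisfy $\ell_i^*\ell_j=\delta_{ij}$. Put $s_k=\ell_k+\ell_k^*$, $\ell(z)=\sum z_k\ell_k$ and $s(z)=\sum z_ks_k$. The vacuum state $\tau$ is a faithful trace on the von Neumann algebra $\mathcal M$ generated by the $s_k$. For a real unit vector $\omega$, the law of $s(\omega)$ is $d\sigma=(2\pi)^{-1}\sqrt{4-t^2}\,dt$, and $\int(2-t)^{-1}d\sigma=1$; see [15]. We use four published facts.

- **(R1)** Almost surely, the normalized trace and the norm of every noncommutative polynomial in the $A_k$ converge to the trace and norm of the same polynomial in the $s_k$ [9, 20]. Norm convergence extends to block matrices and continuous functional calculus. By equicontinuity, it is uniform over compact families of coefficients.
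- **(R2)** For a GOE matrix, $\lambda_1-\lambda_j\ge c(j/p)^{2/3}$ for all $j\ge p^{1/20}$, except with a probability that decays faster than any power of $p$. This follows from eigenvalue rigidity [7].
- **(R3)** For a GOE matrix, $p^{2/3}(\lambda_1-2,\lambda_2-2)$ converges in law to a pair with almost surely distinct entries [17].
- **(R4)** If $\Gamma$ has independent standard Gaussian entries and $\|W\|\le1$, then $\mathbb P(\|W\Gamma W\|>2\|W\|_F+u)\le e^{-u^2/2}$. This is the Chevet–Gordon inequality with Gaussian concentration [6].

## 3. Gluing local certificates

Call a polynomial matrix *$(k,K)$-bounded* if its degree is at most $k$ and its coefficients have spectral norm at most $K$. The next result is a local-global principle in the spirit of [13, 18], with an order that is uniform in $p$.

**Proposition 1.** *Let $x_1^*,\dots,x_r^*\in\mathcal G$ be distinct, and let $k,K$ be given. There are $\varrho,\zeta>0$, and for every $c_0>0$ an order $d$, with the following property in every dimension. Suppose that $F,M_1,\dots,M_r$ are symmetric and $(k,K)$-bounded, that $|x_j-x_j^*|\le\zeta$, and that*

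*(a) $M_j\in\mathcal Q_k$ and $F-M_j=K^{-1}|x-x_j|^2I+O(|x-x_j|^3)$;*

*(b) $F\succeq c_0I$ at all points of $\mathcal G$ at distance at least $\varrho$ from every $x_j^*$.*

*Then $F\in\mathcal Q_d$.*

*Proof.* In this proof, "bounded" means that degrees and coefficient norms are bounded independently of $p,F,M_j,x_j$.

Choose $\varrho$ so that the balls $B(x_j^*,2\varrho)$ are disjoint and so that (a) forces $F-M_j\succeq|x-x_j|^2I/(2K)$ for $|x-x_j|\le3\varrho$. Choose a linear form $l$ that separates the $x_j^*$, and choose $\zeta\le\varrho/2$ so that the values $l(x_j)$ stay uniformly apart. Univariate Hermite interpolation gives bounded polynomials $\iota_j$ such that $\sum\iota_j=1$ and $\iota_j$ is a bounded multiple of $\prod_{i\ne j}l(x-x_i)^3$. Put

$$\pi(x)=(x-x_1)\otimes\cdots\otimes(x-x_r),\qquad w=|\pi|^2=\prod_j|x-x_j|^2.$$

Fix smooth functions $0\le\chi_j\le1$ that equal one on $B(x_j^*,\varrho)$ and vanish outside $B(x_j^*,2\varrho)$. Since $M_j\succeq0$ on $\mathcal G$, we have $F-\sum\chi_j^2M_j\succeq2cwI$ on $\mathcal G$.

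Approximate $\chi_j$ within $\delta$ by a fixed polynomial, in the $C^3$-norm on a large ball. Then add $\sum_i\iota_iJ_i$, where $J_i$ is the second-order Taylor polynomial of the approximation error at $x_i$. The resulting bounded polynomial $\theta_j$ is $C\delta$-close to $\chi_j$ in $C^3$ and has the same second-order jets at all $x_i$. Thus $|\theta_j^2-\chi_j^2|\le C\delta w$ on $\mathcal G$, and for small $\delta$ we obtain

$$R:=F-\sum_j\theta_j^2M_j\succeq cwI\quad\text{on }\mathcal G.\tag{4}$$

Also $R=K^{-1}|x-x_j|^2I+O(|x-x_j|^3)$ at each $x_j$.

Let $\kappa=K^{-1}\sum_j\iota_j\prod_{i\ne j}|x_j-x_i|^{-2}$. Then $R'=R-\kappa wI$ vanishes to third order at every $x_j$. Write $R'=\sum\iota_jR'$ and expand $R'$ at $x_j$ in the $j$-th term. This expresses $R'$ as a combination, with bounded polynomial coefficients, of products of three entries of $\pi$. Hence

$$R=(\pi\otimes I)^TH_0(\pi\otimes I)$$

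with a bounded symmetric $H_0$ that satisfies $H_0(x_j)=\kappa(x_j)I\succeq cI$. This identity persists if $H_0$ is replaced by

$$H=H_0+K'(wI-\pi\pi^T)\otimes I.$$

The added term is positive semi-definite, so $H\succeq cI$ on fixed neighborhoods of the $x_j$. Elsewhere on $\mathcal G$ we have $w\ge c$. There $H_0$ is uniformly positive on the range of $\pi\otimes I$ by (4), and the added term equals $K'w$ on the orthogonal complement. A sufficiently large constant $K'$ therefore gives $H\succeq cI$ on $\mathcal G$. By Lemma A in the appendix, $H\in\mathcal Q_{d'}$ for a uniform $d'$. The claim follows from $F=R+\sum\theta_j^2M_j$. ∎

## 4. The top of the spectrum

For a unit vector $\omega\in\mathbb R^N$, put

$$D=\lambda_1(A(\omega))I-A(\omega),\qquad\gamma(\omega)=\lambda_1(A(\omega))-\lambda_2(A(\omega)),$$

and let $v$ be a unit vector in $\ker D$. For an orthonormal basis $(\omega_i)$ of $\omega^\perp$, put $B_i=A(\omega_i)$ and $\beta_i=v^TB_iv$. For a fixed frame, $A(\omega)$ and the $B_i$ are independent GOE matrices.

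The following lemma divides the $B_i$ by $D^{1/2}$ with bounds that do not depend on the small gap.

**Lemma 1.** *For $0<\delta<1/2$ there are constants $0<E\le\delta^2$ and $C_\delta$ such that the following holds w.h.p., simultaneously for all frames with $\gamma(\omega)\ge p^{-0.7}$. We have $|\beta|\le Cp^{-7/15}$, and there is a block row $L=(L_1\ \cdots\ L_{N-1})$ with*

$$B_i=\beta_iI+D^{1/2}L_i+L_i^TD^{1/2},\qquad L^TL\preceq I\otimes\big((1+\delta)I+C_\delta D\big),\qquad\|PL\|\le\delta,\tag{5}$$

*where $P$ is the spectral projection of $D$ for $[0,E]$.*

*Proof.* Let $W=\eta(\eta+D)^{-1}$ with $p^{-0.7}\le\eta\le1$. For a fixed frame, (R2) gives $\|W\|_F^2\le p^{1/20}+Cp\eta^{3/2}$. Conditionally on $A(\omega)$, apply (R4) with $u=p^{1/40}$. This yields

$$\|WB_iW\|\le C(\eta^{3/4}+p^{-19/40})\le C\eta^{2/3},\tag{6}$$

except with superpolynomially small probability. When all $\|A_k\|\le3$, the left side is $Cp$-Lipschitz in the frame and in $\eta$. A net of mesh $p^{-2}$ therefore makes (6) simultaneous. Taking $\eta=p^{-0.7}$ bounds $\beta$.

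Next let $\chi_1(t)=\max(t,E)^{-1/2}$. Let $0\le\chi_2\le1$ be continuous, equal to one for $t\le E$ and to zero for $t\ge2E$. In the Fock model, with $D=2-s(\omega)$,

$$\ell(\omega_i)^*\chi(D)\ell(\omega_j)=\delta_{ij}\int\chi(2-t)\,d\sigma(t).$$

Hence the block row $(\chi_1(D)\ell(\omega_i))_i$ has norm at most one, while $\|\ell(\omega_i)^*\chi_2(D)\|\le CE^{3/4}$. The row $(\chi_1(D)s(\omega_i)\chi_2(D))_i$ thus has norm at most $1+CE^{1/4}$. By (R1), w.h.p. and for all frames,

$$\big\|(D^{-1/2}P^\perp B_iP)_i\big\|\le1+CE^{1/4},\qquad P^\perp=I-P.\tag{7}$$

Let $P_j$ be the spectral projection of $D$ for $[0,2^{-j}E]$, for $j\ge0$, and let $P_{-1}=I$. Define

$$L_i=\frac12\sum_{j\ge-1}D^{-1/2}(P_j-P_{j+1})(B_i-\beta_iI)(P_j+P_{j+1}).$$

The identity in (5) follows by telescoping, since $P_j=vv^T$ for large $j$. A term with $j\ge0$ vanishes unless $2^{-j}E\ge p^{-0.7}$. In that case (6) bounds its norm by $C(2^{-j}E)^{1/6}$. Thus $\|PL\|\le CE^{1/6}$. Together with (7), this gives $\|L(I\otimes P)\|\le1+CE^{1/6}$. Finally $\|L\|\le CE^{-1/2}$ and $P^\perp\preceq D/E$. For sufficiently small $E$, these bounds imply (5). ∎

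**Lemma 2.** *Fix a frame. For $0<\delta<1/2$ there is $t_\delta>0$ such that w.h.p. all matrices $X=A(\omega)+\sum t_iB_i$ with $|t|\le t_\delta$ satisfy*

$$\big|\lambda_1(X)-\lambda_1(A(\omega))-|t|^2\big|\le C\delta|t|^2+p^{-3/4},$$

$$\lambda_1(X)-\lambda_2(X)\ge\gamma(\omega)/3-C\delta|t|^2-2p^{-3/4}.$$

*The constant $C$ does not depend on $\delta$.*

*Proof.* By (R3), w.h.p. $p^{-0.7}\le\gamma(\omega)\le\delta E$. Write $B(t)=\sum t_iB_i$ and $L(t)=\sum t_iL_i$. For a unit vector $u$, put $z=D^{1/2}u$. By (5),

$$u^T(D-B(t))u+\beta^Tt=|z|^2-2z^TL(t)u\ge\tfrac12|Pz|^2+\delta|P^\perp z|^2-2\delta^2|t|^2-\frac{1+\delta+C_\delta|z|^2}{1-\delta}|t|^2.$$

For small $t_\delta$ this implies

$$D-B(t)\succeq\tfrac13\gamma(\omega)(I-vv^T)-\big((1+C\delta)|t|^2+\beta^Tt\big)I,$$

which bounds $\lambda_1(X)$ and $\lambda_2(X)$ from above.

For a lower bound on $\lambda_1(X)$, use the test vector $v+D^{-1}P^\perp B(t)v$. Its Rayleigh quotient is

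$$\lambda_1(A(\omega))+\beta^Tt+v^TB(t)D^{-1}P^\perp B(t)v+O_\delta(|t|^3).$$

Given $A(\omega)$, the vectors $P^\perp B_iv$ are independent Gaussians with covariance $P^\perp/p$. The quadratic form above therefore converges in probability to

$$|t|^2\int_{2-u>E}\frac{d\sigma(u)}{2-u}\ \ge\ (1-C\sqrt E)|t|^2.$$

Since $|\beta^Tt|\le\delta|t|^2+p^{-3/4}$ for large $p$, both claims follow. ∎

## 5. Proof of Theorem 1

Write $\mathcal X=\{x_1^*,\dots,x_r^*\}$, and let $\omega_j^*$ be the noise direction at $x_j^*$.

### 5.1. A scalar multiplier

Fix $x^*=x_j^*$. Choose a univariate polynomial $\theta$ with $\theta(0)=1$ and $\theta'(0)=K_0$ that vanishes at the nonzero eigenvalues of $G(x^*)$. For $\Lambda\succeq0$, the polynomial

$$\psi_\Lambda(x)=-\langle\Lambda,\theta(G(x))G(x)\theta(G(x))\rangle$$

belongs to $\mathcal Q_k$ for a fixed $k$. If $\Lambda G(x_0)=0$ and $Y=G(x)-G(x_0)$, then expanding the powers of $G(x)$ gives

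$$-\psi_\Lambda(x)=\langle\Lambda,Y\rangle+\langle\Lambda,Y\tilde\theta(G(x_0))Y\rangle+O(\|Y\|^3),\qquad\tilde\theta(t)=\frac{\theta(t)^2-1}{t}.\tag{8}$$

At $x_0=x^*$ we have $\tilde\theta(G(x^*))=2K_0\Pi-G(x^*)^+$.

Take $\Lambda$ from condition 2. Then $e(\cdot,y^*)-\psi_\Lambda$ has zero value and zero gradient at $x^*$. Its Hessian is the form in condition 3 plus $4K_0\langle\Lambda,(\Pi G'[h]\Pi)^2\rangle$. We fix $K_0$ so large that

$$\nabla^2\big(e(\cdot,y^*)-\psi_\Lambda\big)(x^*)\succ0.\tag{9}$$

Since $\psi_\Lambda\ge0$ on $\mathcal G$ and $e$ is smooth near $(x^*,y^*)$, it follows that

$$e(x,y)-e(x^*,y)\ge c|x-x^*|^2-C|x-x^*||y-y^*|\tag{10}$$

for $x\in\mathcal G$ near $x^*$ and $y$ near $y^*$.

### 5.2. The eigenvalue gap at the optimizer

Let $x_j$ minimize $\lambda_{\min}(F(\cdot,y_p))$ over the intersection of $\mathcal G$ with a small fixed closed ball around $x_j^*$. Then $x_j\to x_j^*$. Let $\hat\omega_j$ be the direction of $\varphi(x_j,y_p)$. Optimization could make the top eigenvalues coalesce, so we must prove that

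$$\gamma(\hat\omega_j)\ge p^{-0.7}\quad\text{w.h.p.}\tag{11}$$

Put $\rho=p^{-2/3}+\max_j|\lambda_1(A(\omega_j^*))-2|$, and let $\delta$ be small. In this subsection $C$ does not depend on $\delta$. By Lemma 2 and homogeneity, w.h.p.

$$|\lambda_{\min}(F(x,y))-e(x,y)|\le C\rho+C\delta\big(|x-x_j^*|^2+|y-y^*|^2\big)\tag{12}$$

on a neighborhood of $(x_j^*,y^*)$ that depends only on $\delta$. For $x\in\mathcal G$ outside these neighborhoods and $y$ close to $y^*$, both $e$ and $\lambda_{\min}(F)$ are positive w.h.p.

By concavity, (10) and (12), the point $y^*+C\rho(\bar y-y^*)$ is feasible for (1) if $C$ is large. Hence $c^T(y_p-y^*)\le C\rho$.

Let $\Delta=|y_p-y^*|$. By (10), a minimizer of $e(\cdot,y_p)$ on $\mathcal G$ near $x_j^*$ lies within $C\Delta$ of $x_j^*$. Applying (12) there shows that $e(\cdot,y_p)\ge-C(\rho+\delta\Delta^2)$ on $\mathcal G$. Moving $y_p$ towards $\bar y$ by a fraction $C(\rho+\delta\Delta^2)$ thus gives a feasible point of (3). Quadratic growth now yields $\Delta^2\le C(\rho+\delta\Delta^2)$, so $\Delta^2\le C\rho$. Comparing $x_j$ with $x_j^*$ in (10) and (12) also gives $|x_j-x_j^*|^2\le C\rho$.

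Consequently $|\hat\omega_j-\omega_j^*|^2\le C\rho$, and Lemma 2 gives

$$\gamma(\hat\omega_j)\ge\gamma(\omega_j^*)/4-C\delta\rho\quad\text{w.h.p.}$$

By (R3), the ratios $\rho/\gamma(\omega_j^*)$ are tight. Since $\delta$ is arbitrary, $\gamma(\hat\omega_j)\ge\gamma(\omega_j^*)/5$ w.h.p. This proves (11).

### 5.3. The local certificate

Fix $j$ and write $h=x-x_j$. Apply Lemma 1 at $\omega=\hat\omega_j$, with a fixed $\delta$ to be chosen below. Decompose $\varphi(x,y_p)=a(x)\omega+\sum b_i(x)\omega_i$. Then $b(x_j)=0$ and $a(x_j)\ge c$. With $F=F(\cdot,y_p)$ and $g=f(\cdot,y_p)-\lambda_1(A(\omega))a-\beta^Tb$, we have

$$F=gI+aD-\sum_ib_i\,(D^{1/2}L_i+L_i^TD^{1/2}).\tag{13}$$

By (11), $\lambda_{\min}(F)$ is smooth near $x_j$. Its value there is $g(x_j)\ge0$, and its gradient is $\nabla g(x_j)$, which tends to $\nabla_xe(x_j^*,y^*)$.

Condition 1 implies Robinson's constraint qualification near $x_j^*$. Hence there are bounded block diagonal multipliers $\Lambda_p\succeq0$ with $\Lambda_pG(x_j)=0$ and $\nabla(g+\langle\Lambda_p,G\rangle)(x_j)=0$; see [4]. Every limit point of the $\Lambda_p$ lies in $\mathcal L$ and satisfies the stationarity equation at $x_j^*$. By condition 1 it equals $\Lambda$. By (8), $g-\psi_{\Lambda_p}$ has value $g(x_j)$ and zero gradient at $x_j$.

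Let $J=b'(x_j)/\sqrt{a(x_j)}$. Then $e(x,y_p)=f(x,y_p)-2a(x)-|Jh|^2+O(|h|^3)$. We know that $\lambda_1(A(\omega))\to2$, $\beta\to0$ and $\Lambda_p\to\Lambda$. By (9), we can therefore fix $\delta$ so that w.h.p.

$$g-(1+\delta)|Jh|^2=g(x_j)+\psi_{\Lambda_p}+h^THh+O(|h|^3),\qquad H\succeq cI.\tag{14}$$

Choose a constant $K_1\ge C_\delta\|J\|^2$. Let $\alpha$ and $\tilde b$ be the second-order Taylor polynomials at $x_j$ of $(a-K_1|h|^2)^{1/2}$ and of $b/\alpha$. Define

$$T=\alpha D^{1/2}-\sum_i\tilde b_iL_i,\qquad Z=I\otimes\big((1+\delta)I+C_\delta D\big)-L^TL\succeq0.$$

Since $\tilde b=Jh+O(|h|^2)$, equation (13) gives

$$F=T^TT+(Jh\otimes I)^TZ(Jh\otimes I)+\big(K_1|h|^2-C_\delta|Jh|^2\big)D+\big(g-(1+\delta)|Jh|^2\big)I+O(|h|^3).$$

The first three terms are SOS. Inserting (14) in the fourth produces a $(k,K)$-bounded matrix $M_j$ that satisfies condition (a) of Proposition 1. The constants $k,K$ are deterministic.

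### 5.4. Completion of the proof

Condition (b) of Proposition 1 holds w.h.p. with a deterministic $c_0$, because $e(\cdot,y^*)>0$ on $\mathcal G\setminus\mathcal X$. Thus $F(\cdot,y_p)\in\mathcal Q_d$ w.h.p. for a fixed $d$. After increasing $d$, Lemma A also gives $F(\cdot,\bar y)-\epsilon I\in\mathcal Q_d$ for some $\epsilon>0$. All points $y_p+t(\bar y-y_p)$ with $0<t\le1$ are then feasible for the relaxation. Hence $u_d\le c^Ty_p=v_{\rm opt}$. ∎

## 6. Proof of Theorem 2

We turn a certificate of fixed order into a vector function of the spectral variable $t$ whose norm is $\sqrt{2-t}$. A large set of noise directions forces this function to be too smooth to have such a norm. Throughout, we fix an outcome for which (R1) holds.

### 6.1. A spectral transform

Let $\nu$ be a probability measure on a parameter set, and let $\omega(x)$ be a measurable field of unit vectors. Let $e_1,\dots,e_J$ be bounded real functions that are orthonormal in $L^2(\nu)$. Put $\mathcal K=L^2(\nu;\mathcal F^J)$.

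The operator $\ell=\ell(\omega(x))$ is a pure isometry. Every $\xi\in\mathcal K$ therefore has an orthogonal expansion $\xi(x)=\sum_j\ell^jw_j(x)$ with $\ell^*w_j(x)=0$. Let $U_j$ be the orthonormal polynomials of $\sigma$, so that $tU_j=U_{j+1}+U_{j-1}$. Define

$$\hat\xi(t)=\sum_{j\ge0}U_j(t)w_j\ \in\ L^2(\sigma;\mathcal K).$$

The map $\xi\mapsto\hat\xi$ is isometric, and it turns $s(\omega(x))$ into multiplication by $t$.

**Lemma 3.** *Let $\xi=\sum e_\alpha\zeta_\alpha$ with constant vectors $\zeta_\alpha$. The squared distance from $\hat\xi$ to the polynomials in $t$ of degree less than $n$ is at most*

$$\mu_n\,\Big\|\sum_\alpha e_\alpha^2\Big\|_\infty\|\xi\|^2,\qquad\text{where}\quad\mu_n=\sup_x\int|\omega(x)^T\omega(x')|^n\,d\nu(x').$$

*Proof.* The squared distance is $\sum_{j\ge n}\|w_j\|^2=\int\|\ell(\omega(x))^{*n}\xi(x)\|^2d\nu$. The operator $\int\ell^n\ell^{*n}d\nu$ has the same norm as $\int\omega^{\otimes n}(\omega^{\otimes n})^Td\nu$. This is the norm of the integral operator with kernel $(\omega(x)^T\omega(x'))^n$, which is at most $\mu_n$ by Schur's test. Apply the Cauchy–Schwarz inequality to the sum over $\alpha$, and use $\sum\|\zeta_\alpha\|^2=\|\xi\|^2$. ∎

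The number of copies of $\mathcal F$ plays no role in this lemma.

**Lemma 4.** *Suppose that, along a sequence $p\to\infty$, we have $f_p(x)I-A(\varphi_p(x))=T_p(x)^TT_p(x)$, where the entries of $T_p$ lie in the span of the $e_\alpha$. Suppose that $f_p\to\lambda$ and $\varphi_p\to\omega$ uniformly, with $\lambda$ constant. Then some $\xi=\sum e_\alpha\zeta_\alpha$ satisfies $\|\hat\xi(t)\|^2=\lambda-t$ for almost all $t\in[-2,2]$.*

*Proof.* Write $T_p=\sum e_\alpha T_{p,\alpha}$. Integration over $x$ shows that $\sum_\alpha T_{p,\alpha}^TT_{p,\alpha}$ is bounded. Hence the positive block matrices $(T_{p,\alpha}^TT_{p,\beta})_{\alpha,\beta}$ are bounded.

Pass to the tracial ultraproduct of the matrix algebras. By (R1), the images of the $A_k$ generate a copy of $\mathcal M$. The conditional expectation onto this copy yields a positive $Z\in M_J(\mathcal M)$ with

$$\sum_{\alpha,\beta}e_\alpha(x)e_\beta(x)Z_{\alpha\beta}=\lambda-s(\omega(x)).$$

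Let $Y=Z^{1/2}$ and $\zeta_\alpha=(Y_{\alpha\beta}\Omega)_\beta$. Since $\tau$ is a trace, every continuous $\chi$ satisfies

$$\langle\xi(x),\chi(s(\omega(x)))\xi(x)\rangle=\int\chi(t)(\lambda-t)\,d\sigma(t).$$

Integrating over $x$ proves the claim. ∎

### 6.2. An obstruction at the spectral edge

Define the weight $k_\eta(t)=\big(\eta/(2+\eta-t)\big)^2$. For $2\le\lambda\le2+\eta$, direct integration gives

$$\int k_\eta^2\,(\lambda-t)\,d\sigma\le C\eta^{5/2}.\tag{15}$$

**Lemma 5.** *Let $0<\eta\le1$ and $2\le\lambda\le2+\eta/2$. Let $a$ be a Hilbert space valued function with $\|a(t)\|^2=\lambda-t$ almost everywhere on $[-2,2]$. Every vector polynomial $b$ of degree at most $n$, where $n\ge1$, satisfies*

$$\|k_\eta(a-b)\|_{L^2(\sigma)}\ge c\,\eta^{5/4}e^{-2n\sqrt\eta}$$

*with an absolute constant $c$.*

*Proof.* The real polynomial $\Delta(t)=\|b(t)\|^2-(\lambda-t)$ has degree at most $2n$, and $\Delta(2+\eta)\ge\eta/2$. Define $\vartheta\in(0,1)$ by $\vartheta+1/\vartheta=2+\eta$. Then $(1-\vartheta)^2=\eta\vartheta$ and $\vartheta\ge e^{-\sqrt\eta}$. For $|z|=1$ and $t=z+1/z$, we have $k_\eta(t)=(1-\vartheta)^4/|1-\vartheta z|^4$.

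The function $z^{2n}\Delta(z+1/z)(1-z^2)^2(1-\vartheta z)^{-6}$ is holomorphic on the closed unit disc. Its Poisson integral at $z=\vartheta$ gives

$$\vartheta^{2n}\Delta(2+\eta)\le\frac{2(1-\vartheta^2)^5}{(1-\vartheta)^8}\int|\Delta|k_\eta^2\,d\sigma\le C\eta^{-3/2}\int|\Delta|k_\eta^2\,d\sigma.$$

Let $u=\eta^{-5/4}\|k_\eta(a-b)\|$. We have $|\Delta|\le2\|a\|\|a-b\|+\|a-b\|^2$, so (15) bounds the last integral by $C\eta^{5/2}u(1+u)$. Hence $e^{-2n\sqrt\eta}\le Cu(1+u)$, which proves the claim. ∎

### 6.3. Completion of the proof

Let $k=\dim\mathcal D\ge11$. By semi-algebraic choice and stratification, $\mathcal D$ contains a smoothly embedded closed $k$-ball over which the map $\omega(x)=\varphi(x,y^*)/|\varphi(x,y^*)|$ has a continuous section into $\mathcal X$. Let $\nu$ be the image of normalized volume under this section. Balls of radius $r$ in direction space have measure at most $Cr^k$, so $\mu_n\le Cn^{-k/2}$.

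Suppose that $u_d-v_{\rm opt}\to0$ along a subsequence. By Section 2.2, there are points $y'_p\to y^*$ with $F(\cdot,y'_p)\in\mathcal Q_d$. On $\mathcal G$, such a matrix has the form $T_p^TT_p$, where the entries of $T_p$ lie in a fixed finite-dimensional space. This space is spanned by the monomials of degree at most $d$ and their products with the entries of $(-G)^{1/2}$.

Divide by $|\varphi(x,y^*)|$ and apply Lemma 4 with $\lambda=2$. By Lemma 3, the resulting $\hat\xi$ is within $Cn^{-k/4}$ of a polynomial of degree less than $n$. Lemma 5 with $\eta=n^{-2}$ bounds this distance from below by $cn^{-5/2}$. For $k\ge11$ and large $n$, these bounds contradict each other. ∎

*Remark 2.* The proof does not use that the basis consists of monomials. Theorem 2 remains true for certificates built from any fixed finite family of bounded measurable functions, such as splines or rational functions without poles on $\mathcal G$.

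## 7. Proof of Theorem 3

In this section all constants are absolute. We have $v_{\rm opt}\to2$ almost surely.

For $\eta>0$, let $R_\eta(z)=(2+\eta-s(z))^{-1}$ and $\tau_\eta=\frac12\min(1,\eta)^{1/4}$. Define $\vartheta\in(0,1)$ by $\vartheta+1/\vartheta=2+\eta$. For complex $z$ with $z^Tz=1$,

$$\vartheta\,(2+\eta-s(z))=\Big(1-\vartheta\sum_kz_k\ell_k^*\Big)\big(1-\vartheta\ell(z)\big).$$

Since $\cosh2\tau_\eta\le1+\sqrt\eta\le1/\vartheta$, the two Neumann series give

$$\|R_\eta(z)\|\le\frac{\vartheta}{(1-\sqrt\vartheta)^2}\le\frac4\eta\qquad\text{if }z^Tz=1,\ |z|^2\le\cosh2\tau_\eta.\tag{16}$$

We combine this with the approximation operators $V_n$ of Lemma B in the appendix.

### 7.1. The upper bound

Add a variable $x_0$ and an independent GOE matrix $A_0$, and work on the unit sphere of $\mathbb R^{m+1}$. Put $M=2^{(m+1)/2}$, $n=\lfloor d/12\rfloor$ and $\epsilon=(C_0m/n)^4$, where $C_0$ is a large constant. For $d\ge C_1m$ we have $\epsilon\le1$.

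Let $F_\epsilon=2+\epsilon-s(x)$ and $g_E=F_\epsilon R_{\epsilon+E}=1-ER_{\epsilon+E}$. Functional calculus gives

$$F_\epsilon=\int_0^\infty g_E^2\,dE.$$

On the set in (16) with $\eta=\epsilon+E$, we have $\|g_E\|\le C/(1+E)$. Moreover $4\tau_{\epsilon+E}\ge\epsilon^{1/4}+\min(1,E)^{1/4}$. By Lemma B,

$$\Big\|F_\epsilon-\int_0^\infty(V_ng_E)^2dE\Big\|_\infty\le CM^2\int_0^\infty\frac{e^{-n\tau_{\epsilon+E}}}{(1+E)^2}\,dE\le CM^2e^{-C_0m/4}n^{-4}\le\frac{\epsilon}{2M},$$

if $C_0$ is large enough.

Replace the integral by a finite Riemann sum, and approximate the operator coefficients by real noncommutative polynomials in the $s_k$. By (R1), almost surely and for all large $p$, there is then a polynomial matrix $T$ of degree at most $3n$ with

$$\|(2+\epsilon)I-A(x)-T(x)^TT(x)\|\le\epsilon/M\quad\text{on the sphere}.$$

The remainder has degree at most $6n$. Lemma B(b) therefore gives $(2+2\epsilon)I-A(x)=S^TS$ on the sphere, with $\deg S\le12n\le d$.

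Write $x=(x_0,x')$ and reduce $S$ to $S_0(x')+x_0S_1(x')$ by means of $x_0^2=1-|x'|^2$. Averaging over the sign of $x_0$ gives

$$(2+2\epsilon)I-\sum_{i=1}^mx_iA_i=S_0^TS_0+(1-|x'|^2)S_1^TS_1.$$

Hence $u_d\le2+2\epsilon$ for all large $p$.

### 7.2. The lower bound

Let $d\ge m\ge12$, $E=(m/d)^4$ and $\eta=\kappa E$, where $\kappa<1/e$ is a small constant to be chosen. Suppose that $\liminf u_d<\lambda:=2+\eta/2$. Apply Lemma 4 with $\omega(x)=x$ and the uniform measure on the unit sphere of $\mathbb R^m$. We obtain a vector polynomial $\xi$ of degree at most $d$ with $\|\hat\xi(t)\|^2=\lambda-t$.

We first localize $\xi$ to the spectral edge while keeping its degree comparable to $d$. Put $E_j=16^jE$, and let $j_0$ be the least index with $E_{j_0}\ge1$. Define

$$\xi_j=k_{E_j}(s(x))\,\xi\quad(0\le j\le j_0),\qquad\xi_{j_0+1}=\xi.$$

By (15), $\|\xi_j\|\le C32^jE^{5/4}$. We have $\xi_j=\rho_j\xi_{j+1}$, where

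$$\rho_j=\big(\tfrac1{16}+\tfrac{15}{16}E_jR_{E_j}\big)^2\quad(j<j_0),\qquad\rho_{j_0}=(E_{j_0}R_{E_{j_0}})^2.$$

Each $\rho_j$ has norm at most $1$ on the sphere, and at most $16$ on the set in (16) with parameter $E_j$. By Lemma B(a), it is within $\kappa^m64^{-j}$ of an operator polynomial $\tilde\rho_j$ of degree at most $C(m\log(1/\kappa)+j)E_j^{-1/4}$.

Summing these degrees shows that $\tilde\xi=\tilde\rho_0\cdots\tilde\rho_{j_0}\xi$ has degree at most $d'=\lceil Cd\log(1/\kappa)\rceil$. The identity

$$\xi_0-\tilde\xi=\sum_j\tilde\rho_0\cdots\tilde\rho_{j-1}(\rho_j-\tilde\rho_j)\xi_{j+1}$$

gives $\|\xi_0-\tilde\xi\|\le C\kappa^mE^{5/4}$. In particular $\|\tilde\xi\|\le CE^{5/4}$.

Now apply Lemma 3 to $\tilde\xi$. For an orthonormal basis of the polynomials of degree at most $d'$ on the sphere, $\sum e_\alpha^2$ is constant and equals their dimension, which is at most $(Cd'/m)^{m-1}$. Also

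$$\mu_n=\frac{\Gamma(m/2)\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma((n+m)/2)}\le(m/n)^{(m-1)/2}.$$

Take $n=\lceil m/\sqrt\eta\rceil$, so that $\mu_n\le(\kappa^{1/4}m/d)^{m-1}$. Since $\hat\xi_0=k_E\hat\xi$, there is a polynomial $b_0$ of degree less than $n$ with

$$\|k_E\hat\xi-b_0\|\le C\Big[\big(C\kappa^{1/4}\log(1/\kappa)\big)^{(m-1)/2}+\kappa^m\Big]E^{5/4}.$$

The quotient $b=b_0/k_E$ is a polynomial of degree at most $n+1$, and $k_\eta\le k_E$ on $[-2,2]$. Lemma 5 thus bounds the left side from below by $c\kappa^{5/4}E^{5/4}e^{-2m}$. Because $(m-11)/8\ge m/96$ for $m\ge12$, we arrive at

$$1\le\Big(C\kappa^{1/96}\sqrt{\log(1/\kappa)}\Big)^m.$$

This fails for a sufficiently small absolute constant $\kappa$. Hence $\liminf u_d\ge2+\frac\kappa2(m/d)^4$. ∎

## 8. Conclusions

For the Gaussian data (2), the order required by matrix SOS relaxations depends on the worst-case set of a scalar limit program. If that set is finite and the second-order conditions hold, a relaxation of fixed order is exact with probability tending to one, although the relevant eigenvalue gap tends to zero. If its noise directions have dimension at least eleven, every fixed order remains conservative. On the Euclidean ball with $m\ge12$ and $d\ge C_1m$, the conservatism is of order $(m/d)^4$.

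The classification is not complete. We have not settled the dimensions one to ten, and we do not claim that eleven is the true threshold. Our proofs also do not cover nominal matrices that are not multiples of the identity.

## A. An auxiliary result

The following uniform form of the Scherer–Hol theorem is essentially contained in [10]. We give a short proof.

**Lemma A.** *Given $k,K$ and $c_0>0$, there is $d$ such that every symmetric $(k,K)$-bounded matrix $H$ with $H\succeq c_0I$ on $\mathcal G$ belongs to $\mathcal Q_d$, whatever its dimension.*

*Proof.* Let $n_k$ be the number of monomials of degree at most $k$, and put $\delta=c_0/(Kn_k)$. Approximate a fine partition of unity by polynomials. This gives points $z_j\in\mathcal G$ and polynomials $\chi_j$, positive on $\mathcal G$ and summing to one, such that $r_\alpha=x^\alpha-\sum_j\chi_jz_j^\alpha$ satisfies $|r_\alpha|<\delta$ on $\mathcal G$ for $|\alpha|\le k$.

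Every scalar polynomial that is positive on $\mathcal G$ lies in some $\mathcal Q_d$ [19, Corollary 1]. Choose one $d$ that works for all $\chi_j$ and all $\delta\pm r_\alpha$. For $H=\sum H_\alpha x^\alpha$, the required representation is

$$H=\sum_j\chi_j\,(H(z_j)-c_0I)+\frac12\sum_\alpha\sum_\pm(\delta\pm r_\alpha)(KI\pm H_\alpha).\qquad∎$$

## B. Approximation on the sphere

**Lemma B.** *Let $m\ge2$ and $n\ge1$. On the unit sphere of $\mathbb R^m$ there is an integral operator $V_n$, of norm at most $2^{m/2}$ for the supremum norm, whose values are polynomials of degree at most $3n$. Moreover:*

*(a) Let $g$ be operator valued and real on the sphere. Suppose it is holomorphic and bounded by $B$ on $\{z\in\mathbb C^m:z^Tz=1,\ |z|^2\le\cosh2\tau\}$. Then $\|g-V_ng\|_\infty\le6\cdot2^{m/2}Be^{-\tau n}$.*

*(b) If $H$ is a symmetric polynomial matrix of degree at most $n$ with $\|H\|_\infty\le1$, then $2^{m/2}I+H=T^TT$ on the sphere, with $\deg T\le2n$.*

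*Proof.* We use a kernel of de la Vallée Poussin type. Let $K_n$ be the reproducing kernel of the polynomials of degree at most $n$ for the uniform probability measure. Then

$$K_n(x,x)=N_n=\binom{m+n-1}{m-1}+\binom{m+n-2}{m-1},\qquad N_{2n}\le2^{m-1}N_n.$$

Put $\kappa_1=K_{2n}/\sqrt{N_{2n}}$, $\kappa_2=K_n/\sqrt{N_n}$ and $M_n=\sqrt{N_{2n}/N_n}\le2^{m/2}$. Define

$$V_ng(x)=M_n\int\kappa_1(x,x')\kappa_2(x,x')g(x')\,dx'.$$

By the Cauchy–Schwarz inequality, $V_n$ has norm at most $M_n$. It fixes polynomials of degree at most $n$, because $K_{2n}$ reproduces $K_n(x,\cdot)g$ for such $g$.

For (a), it suffices to treat real scalar matrix elements of $g$. The kernel depends only on $x^Tx'$. Hence $V_ng(x)$ is unchanged if $g$ is replaced by its average $\bar g(\theta)$ over the points $x\cos\theta+u\sin\theta$ with unit $u\perp x$. This even periodic function is holomorphic and bounded by $B$ for $|\operatorname{Im}\theta|<\tau$. By Akhiezer's theorem [1], it is within $(8/\pi)Be^{-\tau n}$ of a cosine polynomial of degree $n$, that is, of a polynomial of degree $n$ in $x^Tx'$. Thus $|g(x)-V_ng(x)|\le3(1+M_n)Be^{-\tau n}$.

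For (b), use $H=V_nH$ to write

$$M_nI+H(x)=\frac{M_n}4\sum_\pm\int\big(\kappa_1(x,x')\pm\kappa_2(x,x')\big)^2\,\big(I\pm H(x')\big)\,dx'.$$

The right side has a positive semi-definite Gram matrix in the monomials of degree at most $2n$. ∎
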